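# Nonparametric quantile regression with missing covariates without positivity: minimax rates and the limits of bandwidth selection

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the estimation of a conditional quantile at a point when some covariates are missing at random and the propensity score may be arbitrarily small for some values of the response. The quantile function has Hölder smoothness $s$, and the conditional density has smoothness $\beta\le s$ in the covariates, relative to a fixed envelope. The design density is bounded above and below, and the observed covariates change the propensity score by at most a bounded factor. For every such known propensity score and every sample size, the minimax risk is, up to constants, the root of one scalar equation. With full data $\beta$ does not affect the rate, but here it can change the exponent. The rate is attained by local estimating equations whose bandwidth depends on the response. Under a lower bound on the conditional density, a sufficiently smooth propensity score can be estimated without loss of rate. For known propensity scores we also determine, up to constants, which risks are simultaneously attainable over any finite family of pairs $(s,\beta)$. Adaptation can cost a power of the sample size, even under logistic missingness.

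**KEYWORDS** Missing covariates; positivity; local estimating equations; minimax risk; adaptation

**2020 MATHEMATICS SUBJECT CLASSIFICATION** 62G08; 62C20; 62D10

## 1. Introduction

Wang, Tian, and Tang (2022) analysed a diabetes study in which plasma glucose was recorded for every subject, while a measure of obesity was often absent. Assuming the data to be missing at random (MAR), they fitted a nonparametric quantile regression (QR) by augmented inverse probability weighted (AIPW) local estimating equations. In such a study the propensity score $\pi$, the probability that a record is complete, may depend on the response. Their theory assumes positivity, meaning that $\pi$ is bounded away from zero, and their asymptotic variance contains a factor comparable to $\int f(y\mid z)/\pi\,dy$. Positivity fails whenever $\pi$ is logistic, with nonzero slope, in an unbounded response. If the response has exponential tails, the integral diverges once the slope is large enough. How accurately can the quantile then be estimated, and can the bandwidth still be chosen from the data?

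With full data and $d$ covariates, a quantile function of smoothness $s$ can be estimated at the rate $n^{-s/(2s+d)}$ (Chaudhuri 1991). For missing covariates, the weighting methods of Robins, Rotnitzky, and Zhao (1994) were carried to local mean regression by Wang, Wang, Gutierrez, and Carroll (1998) and to linear QR by Chen, Wan, and Zhou (2015). Efromovich (2011) obtained sharp minimax results for the conditional mean. These works concern situations in which the usual rate survives.

Failure of positivity has mainly been studied for missing outcomes and treatment effects. Khan and Tamer (2010) and Ma and Wang (2020) treated weighted averages. Mou, Ding, Wainwright, and Bartlett (2023) found instance-optimal risks for linear functionals over reproducing kernel Hilbert spaces. Dorn (2025) showed that weak overlap lowers the effective smoothness of an outcome regression and calls for wider bandwidths. In these regression problems the propensity score depends on the regressors, so the difficulty is a thin design, as in Gaïffas (2005). In our problem complete cases may be plentiful near the target point. What is scarce is information on one part of the conditional distribution.

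We therefore distinguish the smoothness $s$ of the target quantile from the smoothness $\beta\le s$ of the conditional density. Under Conditions (C1)–(C4) below, we find the minimax risk for every known propensity score. Suppose, for example, that the event $\pi\le t$ has probability of order $t^{1/\lambda}$ under the envelope density, with $\lambda>1$. Apart from a logarithm at one value of $\lambda$, the rate is $n^{-1/\kappa}$ with

$$\kappa=1+\lambda+\frac{\{d-(\lambda-1)\beta\}_+}{s}.$$

Thus smoothness of a nuisance function reduces the effective dimension, although the propensity score is known.

The interaction of $s$ and $\beta$ also limits bandwidth selection. In ordinary pointwise estimation, unknown smoothness costs a logarithm (Lepski 1990; Brown and Low 1996). Cai and Low (2005) showed in the white noise model that non-nested classes can cost more. We compute the cost in our problem, up to constants, for every finite family of pairs $(s,\beta)$. It can be a power of $n$.

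Section 2 gives the model, Section 3 the estimating equations and Section 4 their implementation. The main results are in Section 5, followed by examples in Section 6 and a discussion in Section 7. Proofs are in the Appendix.

## 2. Nonparametric QR with missing covariates

Let $Y$ be a scalar response and let $Z=(W,X)\in[-1,1]^d$ have density $p$. Write $f(y\mid z)$ and $F(y\mid z)$ for the conditional density and distribution function of $Y$. For a fixed $\tau\in(0,1)$, let $\theta_\tau(z)$ be the conditional $\tau$th quantile. The target is $\theta=\theta_\tau(0)$.

The vector $(Y,W)$, of dimension $d_1\le d$, is always observed, and $W$ may be empty. The nonempty vector $X$ is observed when $\delta=1$. The data are independent copies $O_1,\dots,O_n$ of $(\delta,Y,W,\delta X)$, and

$$P(\delta=1\mid Y,Z)=\pi(Y,W).\tag{1}$$

Throughout, $s>0$ and $0\le\beta\le s$. The function $\pi_0(y)$ gives the order of magnitude of $\pi(y,w)$, the density $f_0$ is an envelope for $f(y\mid z)$, and $L$ is a constant bounding the model. Section 5.1 makes these roles precise.

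We write $|z|$ for the maximum norm. For $\alpha>0$, let $\alpha^-$ be the largest integer strictly below $\alpha$. The Hölder norm $\|g\|_\alpha$ is the smallest common bound for the partial derivatives of $g$ of orders $0,\dots,\alpha^-$ and for the $(\alpha-\alpha^-)$-Hölder constants of those of order $\alpha^-$. Put $\|g\|_0=\sup|g|$.

## 3. Local estimating equations with response-dependent bandwidths

Let $\varphi_\tau(u)=\tau-I(u<0)$ and $K_h(z)=(2h)^{-d}I(|z|\le h)$. Let $U(z)$ be the vector of monomials of degree at most $s^-$, with first entry 1. The method uses a base bandwidth $H\in\{1/2,1/4,\dots\}$, a bandwidth function $h(y)\in\{H,2H,4H,\dots,1\}$ and a weight $\omega(y,w)\ge0$. Write

$$\omega_i=\delta_i\omega(Y_i,W_i),\qquad h_i=h(Y_i),\qquad U_i=U(Z_i/H).$$

Call the responses in $\mathcal C=\{y:h(y)=H\}$ *common* and the others *rare*. Too few complete cases with rare responses fall in the window $|z|\le H$, so we estimate their contribution from wider windows. This is possible because the ratio $f(y\mid z)/P(Y\in\mathcal C\mid Z=z)$ has smoothness $\beta$, however rough $p$ is. Define

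$$\hat S_h=\frac1n\sum_{Y_i\in\mathcal C}\omega_iK_h(Z_i)U(Z_i/h)U(Z_i/h)^\top,$$

$$\hat G(u,z)=\frac1n\sum_{Y_j\notin\mathcal C}\omega_jK_{h_j}(Z_j)\,U(z/h_j)^\top\hat S_{h_j}^{-1}U(Z_j/h_j)\,\varphi_\tau(Y_j-u),$$

using the Moore–Penrose inverse if necessary. The estimating function is

$$\hat\Psi(b)=\frac1n\sum_{Y_i\in\mathcal C}\omega_iK_H(Z_i)U_i\left\{\varphi_\tau(Y_i-U_i^\top b)+\hat G(U_i^\top b,Z_i)\right\}.\tag{2}$$

Let $\hat b$ minimise the Euclidean norm of $\hat\Psi$. The estimator $\hat\theta$ is the first entry of $\hat b$, truncated to $[-L,L]$. If every response is common and $\omega=1/\pi$, then (2) is the usual inverse probability weighted estimating function.

## 4. Computation

The bandwidths are set by one number $r>0$, the intended accuracy. If $r>2^{-s}$, take $\hat\theta=0$. Otherwise let $H$ be the power of two in $[r^{1/s},2r^{1/s})$, and put

$$h(y)=\min\left\{h\in\{H,2H,4H,\dots,1\}:\ nr\,\pi_0(y)\,h^{\beta+d}\ge1\right\}.\tag{3}$$

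If this set is empty, discard the response by setting $h(y)=1$ and $\omega(y,\cdot)=0$. When $\pi$ is known, all other responses receive the weight $\omega=1/\pi$.

When $\pi$ and $\pi_0$ are unknown, we use an independent auxiliary sample of size $n$. Let $F_0$ be the distribution function of $f_0$, let $l$ be the smoothness of $\pi$ in (C5) below, and put $q=2+d/s$.

(a) Set $\tilde y=\operatorname{logit}F_0(y)$, $I_j=\{y:j\le\tilde y<j+1\}$ and $f_j=\int_{I_j}f_0$ for integers $j$. Discard the strata with $f_j<r$.

(b) On each remaining stratum put $\hat\pi_0=(M_j+1)/(nf_j)$, where $M_j$ is its number of auxiliary complete cases.

(c) Divide $[j,j+1)\times[-1,1]^{d_1-1}$ into cubes of side $\varepsilon_j=1/\lceil(f_j/r)^{q/(2l+d_1)}\rceil$. On each cube, obtain $\hat\pi$ by least squares regression of the auxiliary $\delta$'s on polynomials of degree $l-1$ in $(\tilde y,w)$.

(d) Apply (3) with $\hat\pi_0$. Give retained responses the weight $\omega=1/\max(\hat\pi,c_0\hat\pi_0)$, where $c_0>0$ is a sufficiently small constant depending on $L$ and $d$.

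The function $\hat\Psi$ is constant on each face of an arrangement of at most $n^2$ hyperplanes. Hence $\hat b$ exists, and for fixed $d$ and $s$ it can be found in polynomially many arithmetic operations.

## 5. Main results

### 5.1. Minimax properties

Fix a bounded probability density $f_0$ that is positive and infinitely differentiable near its $\tau$th quantile $\theta_0$. Let $L$ be sufficiently large in terms of $f_0$, $\tau$ and $d$. We use the following conditions.

**(C1)** $L^{-1}\le p(z)\le L$ on $[-1,1]^d$.

**(C2)** $\|\theta_\tau\|_s\le L$, and $f(y\mid z)\ge L^{-1}$ whenever $|y-\theta_\tau(z)|\le L^{-1}$.

**(C3)** $\|f(y\mid\cdot)\|_\beta\le Lf_0(y)$ for every $y$.

**(C4)** $\pi_0(y)\le\pi(y,w)\le L\pi_0(y)$ for a measurable function $\pi_0:\mathbb R\to[0,1]$.

**Remark 5.1:** Condition (C4) places no restriction on $\pi_0$, which may be discontinuous, vanish near the target quantile, or depend on $n$. For $\beta=0$, Condition (C3) is only an envelope condition. No continuity of $p$ is required.

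Let $\mathcal P(s,\beta)$ be the class of laws of $(Y,Z)$ satisfying (C1)–(C3). For a given $\pi$, the risk of an estimator $T$ is

$$R_n(T;s,\beta)=\sup_{\mathcal P(s,\beta)}\{E(T-\theta)^2\}^{1/2}.$$

Positive constants $c,C$ may change from line to line. In the theorems and lemmas they depend only on $\tau$, $d$, $L$, $f_0$ and the list of smoothness indices involved, and never on $n$ or $\pi$.

For real $\nu,r>0$ define

$$a_{\nu,r}(y)=\min\left\{1,\ \{\nu r\pi_0(y)\}^{-\beta/(\beta+d)},\ \{\nu r^{1+d/s}\pi_0(y)\}^{-1}\right\},$$

with value 1 where $\pi_0(y)=0$. This is continuous and nonincreasing in $r$. Therefore

$$r=\int a_{\nu,r}(y)f_0(y)\,dy\tag{4}$$

has a unique root $r_\nu=r_\nu(s,\beta)\in(0,1]$.

**Theorem 5.1:** *Let $\pi$ be known and satisfy (C4), and let $n\ge1$.*

*(a) If $r\ge2Lr_n$, the estimator defined by (2) and (3) satisfies $R_n(\hat\theta;s,\beta)\le Cr$.*

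*(b) Every estimator $T$ satisfies $R_n(T;s,\beta)\ge cr_n$.*

**Remark 5.2:** The three terms in $a_{n,r}(y)$ correspond to discarding a response, smoothing it over a wider window, and weighting it within the base window. The laws used in (b) share one distribution of $(Y,W)$. Even exact knowledge of that distribution would not improve the worst-case rate.

**Corollary 5.1:** *Suppose that $\pi_0$ does not depend on $n$.*

*(a) For $\beta<s$, we have $r_n=O(n^{-s/(2s+d)})$ if and only if $\int f_0/\pi_0<\infty$. For $\beta=s$, this holds if and only if $\int f_0\,\pi_0^{-s/(s+d)}<\infty$.*

*(b) Suppose that, for some $\lambda>0$,*

$$\int_{\{\pi_0\le t\}}f_0(y)\,dy\asymp t^{1/\lambda},\qquad 0<t\le1.\tag{5}$$

*Put $\lambda_*=\max(\lambda,1)$ and*

$$\kappa(s,\beta)=1+\lambda_*+\{d-(\lambda_*-1)\beta\}_+/s.$$

*Then $r_n\asymp n^{-1/\kappa}$, with two exceptions. If $\lambda=1$ and $\beta<s$, then $r_n\asymp(n^{-1}\log n)^{1/\kappa}$. If $\beta>0$ and $\lambda=1+d/\beta$, then $r_n\asymp(n^{-1}\log^\lambda n)^{1/\kappa}$.*

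The next result shows why the wider windows are needed. Call an estimator *$h$-local* if it uses only the values $(\delta_i,Y_i,W_i)$ and the complete cases with $|Z_i|\le h$. With a kernel supported on $[-1,1]^d$ and bandwidth $h$, the AIPW estimator of Wang et al. (2022) is $h$-local. It remains so if its weights are trimmed.

**Theorem 5.2:** *Under (C4), for every nonrandom $h>0$ and every $\beta\le s$, each $h$-local estimator $T$ satisfies*

$$h^s+R_n(T;s,\beta)\ge c\,r_n(s,0).$$

Thus an estimator that keeps the usual bias bound $h^s$ within the order of its risk cannot improve on the rate for $\beta=0$.

For an unknown propensity score we add one condition.

**(C5)** $f(y\mid z)\ge f_0(y)/L>0$ everywhere. As a function of $(\tilde y,w)$, $\log\pi$ has continuous partial derivatives of orders $1,\dots,l$ bounded by $L$, where $l>sd_1/d$ is an integer.

**Theorem 5.3:** *There is a constant $C_0$ such that, under (C1)–(C5) and for every $r\ge C_0r_n$, the estimator using steps (a)–(d) satisfies $E(\hat\theta-\theta)^2\le Cr^2$. Theorem 5.1(b) remains valid when (C5) is imposed.*

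### 5.2. Bandwidth selection

Rule (3) uses both $s$ and $\beta$. Any data-driven rule, such as the smoothed bootstrap of Wang et al. (2022), defines a single estimator that must serve several classes at once. The next theorem determines which target risks such an estimator can meet.

**Theorem 5.4:** *Let $\pi$ be known and satisfy (C4). Fix pairs $(s_1,\beta_1),\dots,(s_m,\beta_m)$ with $s_k>0$ and $0\le\beta_k\le s_k$. For $n\ge1$ and arbitrary targets $0<\rho_1\le\dots\le\rho_m$, put $\Lambda_{jk}=1+\log(\rho_k/\rho_j)$ and*

$$\Gamma=\max_{j\le k}\ \frac{r_{n/\Lambda_{jk}}(s_j\wedge s_k,\ \beta_j\wedge\beta_k)}{\rho_k}.$$

*Then, with constants that do not depend on the targets,*

$$c\,\Gamma\le\inf_T\max_{k\le m}\frac{R_n(T;s_k,\beta_k)}{\rho_k}\le C\,\Gamma.$$

**Remark 5.3:** Taking equal targets shows that the union of two classes is as hard as the class with the smaller $s$ and the smaller $\beta$. This holds even when the two minima come from different classes.

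**Corollary 5.2:** *Assume (C4) and (5), with $\pi$ known, and let $0\le\beta_2<\beta_1\le s_1<s_2$. If $1<\lambda<1+d/\beta_2$, where $d/0=\infty$, then*

$$\inf_T\max_{k=1,2}R_n(T;s_k,\beta_k)\asymp n^{-1/\kappa(s_1,\beta_2)},$$

*which exceeds both individual minimax risks by a power of $n$. For every other $\lambda>0$, one estimator attains both minimax rates up to logarithmic factors.*

## 6. Examples

**Case 1.** Let $f_0$ be the standard logistic density and let $\operatorname{logit}\pi(y,w)=m_0(w)-\lambda y$, with $m_0$ smooth and $\lambda>0$. For large $L$, Condition (C4), relation (5) and the requirement on $\pi$ in (C5) all hold. Under (C1), a location model with standard logistic errors and an $s$-smooth location belongs to $\mathcal P(s,s)$ for large $L$.

Table 1 gives the minimax exponents for $d=s=2$. The integral in the AIPW variance diverges in this location model for all $\lambda\ge1$. Nevertheless, the full-data rate $n^{-1/3}$ is attainable over $\mathcal P(2,2)$ for all $\lambda<2$.

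**Table 1.** The exponent $1/\kappa$ for $d=s=2$.

| $\lambda$ | $\beta=0$ | $\beta=1$ | $\beta=2$ |
|---|---|---|---|
| 1/2 | 1/3 | 1/3 | 1/3 |
| 3/2 | 2/7 | 4/13 | 1/3 |
| 5/2 | 2/9 | 4/15 | 2/7 |
| 4 | 1/6 | 1/5 | 1/5 |

For $d=2$ and $\lambda=3/2$, the classes $\mathcal P(2,2)$ and $\mathcal P(4,0)$ each have minimax rate $n^{-1/3}$. By Corollary 5.2, their union has minimax rate $n^{-2/7}$.

**Case 2.** Let $\pi=\epsilon\in(0,1]$ on a set of responses of $f_0$-probability $\mu\le1/2$, and $\pi=1$ elsewhere. Both $\epsilon$ and $\mu$ may depend on $n$. Solving (4) term by term gives

$$r_n\asymp n^{-s/(2s+d)}+\min\left\{\mu,\ \ \mu(n\mu\epsilon)^{-\beta/(2\beta+d)},\ \ \left(\frac{\mu}{n\epsilon}\right)^{s/(2s+d)}\right\}.$$

The entries of the minimum are the costs of ignoring the poorly observed stratum, estimating its conditional probability from about $n\mu\epsilon$ complete cases, and reweighting it.

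## 7. Discussion

When covariates are missing and the propensity score can be small, the smoothness of the target quantile no longer determines how well it can be estimated. The smoothness of the rest of the conditional distribution matters too, and the two cannot always be adapted to together.

Our results identify risks up to constants. They do not give limiting distributions, and we have not studied numerical performance. Theorem 5.3 still takes the scalar $r$ as an input. Condition (C4) excludes propensity scores whose rate of decay in $y$ changes with $w$. That case would combine the present problem with a degenerate design and remains open.

## Appendix

### A.1 Notations

Put $q=2+d/s$, $\gamma=\beta/(\beta+d)$ and $A_\nu(r)=\int a_{\nu,r}f_0$. Note that $(q-1)\gamma\le1$, with equality exactly when $\beta=s$. The norm $\|\cdot\|$ is the Euclidean or operator norm.

The root $r_\nu$ is nonincreasing in $\nu$, and $A_\nu(r)\le r_\nu$ for $r\ge r_\nu$. Moreover,

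$$r_{\nu/x}\le xr_\nu\quad(x\ge1),\qquad r_\nu\ge\nu^{-1/q}\quad(\nu\ge1).\tag{A1}$$

The first inequality follows from $a_{\nu/x,xr}\le a_{\nu,r}$. The second holds because $\pi_0\le1$ gives $a_{\nu,r}\ge r$ at $r=\nu^{-1/q}$.

### A.2 Proofs

**Lemma A.1:** *Let $\phi(o,u)$ be measurable, with $|\phi(o,u)|\le\Phi(o)$. For each $o$, suppose it is left-continuous and monotone in $u$, in either direction. Let $t(o)\in\mathbb R^k$ have first entry 1. Then*

$$E\sup_{b}\Big|\frac1n\sum_{i=1}^n\phi(O_i,t(O_i)^\top b)-E\phi(O,t(O)^\top b)\Big|^2\le\frac{C_k\,E\Phi^2(O)}n.$$

**Proof:** For a given pair $(o,x)$, whether $x<\phi(o,t(o)^\top b)$ is determined by the position of $b$ relative to one hyperplane. Any $N$ hyperplanes produce at most $C_kN^k$ sign patterns. The class is therefore VC-subgraph, with index bounded in terms of $k$. Left-continuity and the unit first entry allow the supremum to be taken over rational $b$. The display is then the second-moment maximal inequality for VC-subgraph classes (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). ■

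**Lemma A.2:** *Assume (C1)–(C3). Let $h(\cdot)$ and $\omega$ be nonrandom, with $\int_{\mathcal C^c}f_0\le1/(2L)$. Suppose that $|\omega\pi-1|\le e(y)$ and $\omega^2\pi\le v(y)$ for all $(y,w)$. Put*

$$B=H^s+\int_{\mathcal C^c}h(y)^\beta f_0(y)\,dy+\int ef_0,\qquad V=\frac1n\int\frac{v(y)f_0(y)}{h(y)^d}\,dy.$$

*Then $E(\hat\theta-\theta)^2\le C(B^2+V)$.*

**Proof:** Since $|\hat\theta-\theta|\le2L$, we may assume that $B^2+V$ is below a small constant. Let $Q(z)=\int_{\mathcal C}f(y\mid z)\,dy$. By (C3), $1/2\le Q\le1$ and $\|Q\|_\beta\le L$. Hence $g_y=f(y\mid\cdot)/Q$ satisfies $\|g_y\|_\beta\le Cf_0(y)$.

*Step 1: the Gram matrices.* The matrices

$$S_h=\int K_h(z)U(z/h)U(z/h)^\top p(z)Q(z)\,dz$$

have eigenvalues in a fixed interval $[c_1,C]$ with $c_1>0$. By (1),

$$\|E\hat S_h-S_h\|\le CB,\qquad E\|\hat S_h-E\hat S_h\|^2\le\frac{C}{nh^d}\int_{\mathcal C}vf_0\le CV(H/h)^d.$$

Summing the variances over dyadic $h\ge H$ shows that $\Delta=\max_h\|\hat S_h-S_h\|$ satisfies $E\Delta^2\le C(B^2+V)$. The variable $M=n^{-1}\sum_i\omega_iK_{h_i}(Z_i)$ has mean at most $2L^2$ and variance at most $CV$. Thus the event

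$$\mathcal E=\{\Delta\le c_1/2,\ M\le2L^2+1\}$$

fails with probability at most $C(B^2+V)$.

*Step 2: the rare responses.* Suprema in this step are over $u\in\mathbb R$ and $|z|\le H$. Define

$$G(u,z)=\int_{\mathcal C^c}\varphi_\tau(y-u)g_y(z)\,dy,$$

and let $\tilde G$ be $\hat G$ with each $\hat S_h$ replaced by $S_h$. On $\mathcal E$, $\sup|\hat G-\tilde G|\le C\Delta$. Consider the operator

$$\Pi_hg(z)=U(z/h)^\top S_h^{-1}\int K_h(z')U(z'/h)g(z')p(z')Q(z')\,dz'.$$

It reproduces polynomials of degree at most $s^-$ and is uniformly bounded in the supremum norm on $|z|\le h$. Taylor's theorem therefore gives $|\Pi_hg_y-g_y|\le Cf_0(y)h^\beta$ on that cube. For $\beta=0$ this follows from boundedness alone.

Replacing $\omega\pi$ by 1 changes $E\tilde G(u,z)$ by at most $C\int ef_0$ and turns it into

$$\int_{\mathcal C^c}\varphi_\tau(y-u)\,\Pi_{h(y)}g_y(z)\,dy.$$

Hence $\sup|E\tilde G-G|\le CB$.

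Each entry of $U(z/h_j)$ is the corresponding entry of $U(z/H)$ multiplied by a power of $H/h_j\le1$. Consequently

$$\tilde G(u,z)=U(z/H)^\top\frac1n\sum_j\eta(O_j)\varphi_\tau(Y_j-u)$$

for a fixed function $\eta$ with $\|\eta(O_j)\|\le C\omega_jK_{h_j}(Z_j)$. Lemma A.1, applied to each entry, gives $E\sup|\tilde G-E\tilde G|^2\le CV$. Altogether,

$$E\big[I_{\mathcal E}\sup|\hat G-G|^2\big]\le C(B^2+V).$$

*Step 3: the estimating function.* Let $\tilde\Psi$ be (2) with $G$ in place of $\hat G$. On $\mathcal E$, $\sup_b\|\hat\Psi-\tilde\Psi\|\le C\sup|\hat G-G|$. The function $G$ is bounded by 1 and is continuous and nonincreasing in $u$. Lemma A.1 thus yields $E\sup_b\|\tilde\Psi-E\tilde\Psi\|^2\le CV$. Since

$$\int_{\mathcal C}\{\varphi_\tau(y-u)+G(u,z)\}f(y\mid z)\,dy=\tau-F(u\mid z),$$

the mean $E\tilde\Psi(b)$ is within $CB$ of

$$\Psi(b)=\int K_H(z)U(z/H)\{\tau-F(U(z/H)^\top b\mid z)\}p(z)\,dz,$$

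uniformly in $b$. Therefore

$$E\big[I_{\mathcal E}\sup_b\|\hat\Psi-\Psi\|^2\big]\le C(B^2+V).\tag{A2}$$

*Step 4: inversion.* Let $U(z/H)^\top b^*$ be the Taylor polynomial of $\theta_\tau$ at 0. Its error on $|z|\le H$ is at most $CH^s$, and $f$ is bounded, so $\|\Psi(b^*)\|\le CH^s$. For a unit vector $t$ and $x\ge0$, writing $U=U(z/H)$,

$$t^\top\{\Psi(b^*)-\Psi(b^*+xt)\}=\int K_H\,U^\top t\,\{F(U^\top b^*+xU^\top t\mid z)-F(U^\top b^*\mid z)\}\,p\,dz.$$

This is nondecreasing in $x$. As $H^s$ is small, (C1) and (C2) bound it below by $cx$ for all $x$ below a fixed constant. Using $\|\hat\Psi(\hat b)\|\le\|\hat\Psi(b^*)\|$, we obtain

$$c\min(\|\hat b-b^*\|,1)\le\|\Psi(\hat b)-\Psi(b^*)\|\le2\sup_b\|\hat\Psi-\Psi\|+CH^s.$$

Finally $|\hat\theta-\theta|\le\min(\|\hat b-b^*\|,2L)$. The lemma follows from (A2) and the bound on $P(\mathcal E^c)$. ■

**Lemma A.3:** *Let $r\le2^{-s}$, let $h(\cdot)$ follow (3), and write $a=a_{n,r}$. For $y\notin\mathcal C$ we have $a(y)\ge r$ and $h(y)^\beta\le2^\beta a(y)$. Discarded responses have $a(y)=1$, and retained responses satisfy*

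$$\{n\pi_0(y)h(y)^d\}^{-1}\le ra(y).$$

*The same holds with any nonnegative function in place of $\pi_0$.*

**Proof:** Suppose that $h'\in[H,1]$ and $nr\pi_0(y)h'^{\,\beta+d}<1$. Since $h'\ge r^{1/s}$, each of the three terms in $a(y)$ is at least $h'^{\,\beta}$, and $h'^{\,\beta}\ge H^s\ge r$. Apply this with $h'=h(y)/2$ for retained rare responses and with $h'=1$ for discarded ones.

For a retained response put $x=\{nr\pi_0(y)h(y)^d\}^{-1}$. Rule (3) gives $x\le h(y)^\beta\le1$ and $x\le\{nr\pi_0(y)\}^{-\gamma}$. The bound $h(y)\ge r^{1/s}$ gives $x\le\{nr^{1+d/s}\pi_0(y)\}^{-1}$. Hence $x\le a(y)$. ■

**Lemma A.4:** *Assume (C4). Given two pairs $(s_1,\beta_1)$ and $(s_2,\beta_2)$, put $s=s_1\wedge s_2$ and $\beta=\beta_1\wedge\beta_2$. For every $\nu>0$ there are two laws, one in each class $\mathcal P(s_k,\beta_k)$, whose targets differ by at least $cr_\nu(s,\beta)$. The $\chi^2$ divergence between their distributions of one observation is at most $1/\nu$, in either direction. Both laws satisfy $f\ge f_0/L$.*

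**Proof:** Write $r=r_\nu(s,\beta)$ and $a=a_{\nu,r}$. Put $\bar h(y)=\max\{r^{1/s},a(y)^{1/\beta}\}$, or $\bar h=r^{1/s}$ if $\beta=0$. Then

$$r^{1/s}\le\bar h\le1,\qquad a\le\bar h^\beta,\qquad \nu r\pi_0\,a\,\bar h^d\le1.\tag{A3}$$

Let $y_+=\theta_0+r/(4\sup f_0)$. The interval $|y-\theta_0|\le y_+-\theta_0$ contributes at most $r/2$ to $\int af_0=r$. After reflecting $Y$ and exchanging $\tau$ with $1-\tau$ if necessary, we may assume that $\int_{y>y_+}af_0\ge r/4$.

Choose a smooth function $\psi$ supported in $[-1,1]^d$, with $\psi(0)=1$ and $\int\psi(w,x)\,dx=0$ for every $w$. For a small constant $\epsilon>0$ define

$$\xi(y,z)=\epsilon\,I(y>y_+)\,a(y)\,\psi\{z/\bar h(y)\},\qquad D(z)=\int\xi(y,z)f_0(y)\,dy.$$

By (A3), the derivatives of order $i$ of $\xi(y,\cdot)$ and $D$ are bounded by $C_i\epsilon\bar h^{\beta-i}$ and $C_i\epsilon r^{1-i/s}$, respectively. Interpolation gives

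$$\|\xi(y,\cdot)\|_\beta\le C\epsilon,\qquad\|D\|_s\le C\epsilon.$$

Also $|D|\le C\epsilon r$ and $D(0)\ge\epsilon r/4$.

Fix $y_-<\theta_0$ with $F_0(y_-)>0$. Let $\zeta$ be the multiple of $I(y\le y_-)$ for which $\int\zeta f_0=\tau/(1-\tau)$. For $i,j\in\{0,1\}$, let $P_{ij}$ have joint density

$$2^{-d}f_0(y)\{1+i\,\xi(y,z)+j\,D(z)\zeta(y)\}.$$

For small $\epsilon$ the factor in braces lies in $[1/2,3/2]$. Both perturbations integrate to zero in $x$. These are therefore probability densities with a common distribution of $(Y,W)$.

For $y_-\le u\le y_+$, the conditional distribution function under $P_{ij}$ is

$$\frac{F_0(u)+j\tau D(z)/(1-\tau)}{1+iD(z)+j\tau D(z)/(1-\tau)}.$$

Equating this to $\tau$ gives the quantile function

$$\theta_{ij}(z)=F_0^{-1}\{\tau+\tau(i-j)D(z)\}.\tag{A4}$$

This value is within $C\epsilon r$ of $\theta_0$, so it does lie in $[y_-,y_+]$ for small $\epsilon$.

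The function $F_0^{-1}$ is smooth near $\tau$. For small $\epsilon$ and large $L$, all four laws satisfy (C1), the density bound in (C2), and $f\ge f_0/L$. The norm bounds above also give the following memberships.

- $P_{00}$ belongs to every class.
- $P_{10}$ belongs to $\mathcal P(s,\beta)$.
- $P_{01}$ depends on $z$ only through $D$, so it belongs to $\mathcal P(s,\beta')$ for every $\beta'\le s$.
- $P_{11}$ has a constant quantile function, so it belongs to $\mathcal P(s',\beta)$ for every $s'\ge s$.

If one of the given pairs equals $(s,\beta)$, use $P_{00}$ and $P_{10}$. Otherwise the pairs have the forms $(s,\beta')$ and $(s',\beta)$, and we use $P_{01}$ and $P_{11}$. In both cases (A4) shows that the targets differ by at least $c\epsilon r$.

Incomplete observations have the same subdensity under all four laws. By (C4) and (A3), either $\chi^2$ divergence is at most

$$C\iint\pi f_0\,\xi^2\,dz\,dy\le C\epsilon^2\int\pi_0a^2\bar h^df_0\le\frac{C\epsilon^2}{\nu r}\int af_0=\frac{C\epsilon^2}\nu.$$

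Take $\epsilon$ small enough that $C\epsilon^2\le1$. ■

We combine Lemma A.4 with a form of the constrained risk inequality of Brown and Low (1996). Let $P,P'$ have targets $\theta,\theta'$, and suppose that $\chi^2(P',P)\le1/\nu$ for one observation. The squared likelihood ratio of the sample has $P$-mean at most $e^{n/\nu}$. The triangle and Cauchy–Schwarz inequalities give, for every $T$,

$$|\theta-\theta'|\le E'|T-\theta'|+E'|T-\theta|\le\{E'(T-\theta')^2\}^{1/2}+e^{n/(2\nu)}\{E(T-\theta)^2\}^{1/2}.\tag{A5}$$

**Proof of Theorem 5.1:** In (a), the case $r>2^{-s}$ is immediate. Otherwise $A_n(r)\le r_n\le r/(2L)$, and Lemma A.3 gives $\int_{\mathcal C^c}f_0\le A_n(r)/r\le1/(2L)$. In Lemma A.2 take $(e,v)=(0,1/\pi_0)$ for retained responses and $(e,v)=(1,0)$ for discarded ones. Lemma A.3 yields

$$B\le2^sr+(2^\beta+1)A_n(r)\le Cr,\qquad V\le rA_n(r)\le r^2.$$

This proves (a). For (b), apply Lemma A.4 with two equal pairs and $\nu=n$, and use (A5). ■

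**Proof of Corollary 5.1:** For (a), put $r=xn^{-1/q}$ with $x$ fixed. Then

$$a_{n,r}/r=\min\{r^{-1},\ (x^q\pi_0)^{-\gamma}r^{(q-1)\gamma-1},\ (x^q\pi_0)^{-1}\}.$$

As $n\to\infty$, this increases to $(x^q\pi_0)^{-1}$ if $\beta<s$, and to $\min\{(x^q\pi_0)^{-\gamma},(x^q\pi_0)^{-1}\}$ if $\beta=s$. If the stated integral is finite, a large $x$ gives $A_n(r)\le r$ for all $n$. If it is infinite, monotone convergence gives $A_n(r)/r\to\infty$ for every $x$.

For (b), put $r=r_n$, $t=1/(nr)$ and $t'=tr^{-(\beta+d)/s}$. By (A1), $t\le t'\le1$. As a function of $u=\pi_0(y)$, the integrand $a_{n,r}$ is the nonincreasing function

$$\bar a(u)=\begin{cases}1,&u\le t,\\ (t/u)^\gamma,&t<u\le t',\\ tr^{-d/s}/u,&u>t'.\end{cases}$$

Integration by parts and (5) show that $r\asymp\int_0^1\bar a(u)u^{1/\lambda}\,du/u$. On the three intervals, $\bar a(u)u^{1/\lambda}$ is a power of $u$ with exponent $1/\lambda$, $1/\lambda-\gamma$ and $1/\lambda-1$, respectively. If no exponent vanishes, the integral has the order of the maximum of this function.

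- For $\lambda<1$, the maximum is at 1, and $r\asymp tr^{-d/s}$.
- For $1<\lambda<1+d/\beta$, it is at $t'$, and $r\asymp r^{\beta/s}t'^{\,1/\lambda}$.
- For $\lambda>1+d/\beta$, it is at $t$, and $r\asymp t^{1/\lambda}$.

Each relation is equivalent to $nr^\kappa\asymp1$.

For $\lambda=1$, the first relation gains the factor $1+\log(1/t')$, where $1/t'=nr^q\,r^{\beta/s-1}$. This gives $nr^q\asymp1+(1-\beta/s)\log(1/r)$. For $\lambda=1+d/\beta$, the third relation gains the factor $1+\log(t'/t)$, giving $nr^{1+\lambda}\asymp\{1+\log(1/r)\}^\lambda$. These are the stated exceptions. ■

**Proof of Theorem 5.2:** Let $r=r_n(s,0)$. We may assume $h\le\min(1/2,r^{1/s})$, since otherwise $h^s\ge2^{-s}r$. Construct $P_{00}$ and $P_{10}$ as in Lemma A.4, with $\nu=n$ and the function $a$ belonging to $(s,0)$, but take $\bar h\equiv1$. The derivatives of $\xi(y,\cdot)$ and $D$ of any fixed order are now $O(\epsilon)$. Both laws thus belong to $\mathcal P(s,\beta)$, and their targets still differ by at least $c\epsilon r$.

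Consider the reduced observation available to an $h$-local estimator. Incomplete cases contribute nothing to the $\chi^2$ divergence of $P_{10}$ from $P_{00}$. Complete cases inside the window contribute at most $C\epsilon^2h^d\int\pi_0a^2f_0$.

For a complete case outside the window, only $(Y,W)$ is used. Its subdensity under $P_{00}$ is at least $c\pi f_0$, because $h\le1/2$. Since $\int\psi\,dx=0$, the two subdensities agree for $|w|>h$. Elsewhere they differ by at most $C\epsilon\pi f_0\,ah^{d-d_1+1}$. These cases therefore also contribute at most $C\epsilon^2h^d\int\pi_0a^2f_0$.

As $\pi_0ah^d\le1/(nr)$, the total is at most $C\epsilon^2/n$. Take $\epsilon$ small and apply (A5). ■

**Proof of Theorem 5.3:** The lower bound holds because the laws in Lemma A.4 satisfy $f\ge f_0/L$. For the upper bound we may assume that $r$ is below a small constant. Write $a=a_{n,r}$.

Under $f_0$ the variable $\tilde Y$ is standard logistic, so $f_j\asymp e^{-|j|}$. The strata discarded in step (a) thus have total $f_0$-mass at most $Cr$. By (C1), (C3) and (C5), the density of $(\tilde Y,W)$ is of order $f_j$ on stratum $j$. Let $\pi_j$ be the infimum of $\pi$ there. On that stratum $\pi\asymp\pi_0\asymp\pi_j$, and the derivatives of $\pi$ up to order $l$ are bounded by $C\pi_j$. Put $x_j=f_j/r$ and $m_j=nf_j\pi_j$. From now on we consider only strata with $x_j\ge1$.

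*Step 1: the number of complete cases.* Since $\int_{I_j}af_0\le r/C_0$, a large $C_0$ ensures that

$$\min\{1,\ (nr\pi_j)^{-\gamma},\ (nr^{q-1}\pi_j)^{-1}\}<1/x_j.$$

The minimum must be the second or third term. Using $(q-1)\gamma\le1$ in the former case and $x_j\le1/r$ in the latter, we get $nr\pi_j\ge x_j^{q-1}$. Hence

$$m_j\ge x_j^q.\tag{A6}$$

The binomial variable $M_j$ has mean of order $m_j$. The event $\mathcal A_j=\{EM_j/2\le M_j\le2EM_j\}$ therefore fails with probability at most $2e^{-cm_j}$. On $\mathcal A_j$ we have $\hat\pi_0\asymp\pi_j$, and we choose $c_0$ so that $c_0\hat\pi_0\le\pi_j$ there.

Let $D_j=\max\{1,m_j/(M_j+1)\}$. It is bounded by a constant on $\mathcal A_j$ and by $m_j$ always, so $ED_j^2\le C$. Let $\hat a$ be $a$ computed with $\hat\pi_0$. On stratum $j$,

$$\hat a\le CD_ja,\qquad\omega\pi\le CD_j,\qquad\omega^2\pi\le CD_j/\hat\pi_0.\tag{A7}$$

*Step 2: the error in the weights.* Put $\sigma_0=ql/(2l+d_1)$. Condition (C5) gives $1<\sigma_0<q/2$. Fix $\sigma\in(1,\sigma_0)$ and write $N_j=nf_j\varepsilon_j^{d_1}$. By (A6) and the choice of $\varepsilon_j$,

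$$N_j\pi_j\ge cx_j^{2\sigma_0},\qquad\varepsilon_j^l\le x_j^{-\sigma_0}.$$

Fix a cube. Let $t_i$ be the vector of monomials of the $i$th auxiliary observation in coordinates rescaled to the unit cube, with $t_i=0$ outside the cube. The mean of $N_j^{-1}\sum t_it_i^\top$ has eigenvalues bounded above and below by positive constants.

By Bernstein's inequality, outside an event of probability $C\exp\{-cx_j^{2(\sigma_0-\sigma)}\}$, the matrix itself has this property and

$$\Big\|N_j^{-1}\sum_it_i\{\delta_i-\pi(Y_i,W_i)\}\Big\|\le\pi_jx_j^{-\sigma}.$$

Here we used that the summands are bounded and that their variances total at most $CN_j\pi_j$. The Taylor remainder of $\pi$ on the cube is at most $C\pi_j\varepsilon_j^l$. It follows that $|\hat\pi-\pi|\le C\pi_jx_j^{-\sigma}$ on the cube. There are at most $Cx_j^q$ cubes, so this bound holds on the whole stratum with probability at least $1-Cx_j^{-2\sigma}$.

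Let $e_j$ be the supremum of $|\pi/\max(\hat\pi,c_0\hat\pi_0)-1|$ over the stratum. On $\mathcal A_j$ it is at most $C\min\{1,\sup|\hat\pi-\pi|/\pi_j\}$, and it is always at most $Cm_j$. Using (A6) again,

$$Ee_j^2\le Cx_j^{-2\sigma}+Cm_j^2e^{-cm_j}\le Cx_j^{-2\sigma}.$$

Since $f_j\asymp e^{-|j|}$ and $\sigma>1$,

$$\sum_jf_j(Ee_j^2)^{1/2}\le Cr\sum_{x_j\ge1}x_j^{1-\sigma}\le Cr.\tag{A8}$$

*Step 3: the risk.* Fix $J$ with $\sum_{|j|>J}f_j\le1/(4L)$, the sum being over all integers $j$. By (A6), the event $\bigcap_{|j|\le J}\mathcal A_j$ fails with probability at most $Cr^2$. On this event, Lemma A.3 and (A7) give

$$\int_{\mathcal C^c}f_0\le\frac1{4L}+\frac{CA_n(r)}r\le\frac1{2L},$$

provided $C_0$ is large. We may then apply Lemma A.2 conditionally on the auxiliary sample. By Lemma A.3 and (A7),

$$B\le Cr+C\sum_jD_j\int_{I_j}af_0+\sum_jf_je_j,\qquad V\le Cr\sum_jD_j^2\int_{I_j}af_0.$$

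Minkowski's inequality, (A8) and $A_n(r)\le r$ yield $E(B^2+V)\le Cr^2$. The exceptional event contributes at most $Cr^2$, because the loss is bounded. ■

**Proof of Theorem 5.4:** For the lower bound, suppose that $R_n(T;s_k,\beta_k)\le x\rho_k$ for all $k$. Fix $j\le k$ and use Lemma A.4 with $\nu=n/\Lambda_{jk}$. Inequality (A5), with $P$ in class $j$ and $P'$ in class $k$, gives

$$c\,r_{n/\Lambda_{jk}}(s_j\wedge s_k,\beta_j\wedge\beta_k)\le x\rho_k+x\rho_j(e\rho_k/\rho_j)^{1/2}\le3x\rho_k.$$

Hence $x\ge c\Gamma/3$.

For the upper bound, rescale the targets so that $\Gamma=1$. This leaves every $\Lambda_{jk}$ unchanged. We first construct, for each $j\le k$, an estimator $T_{jk}=T_{kj}$ such that

$$E(|T_{jk}-\theta|-C_2\rho_k)_+^2\le C_2^2\rho_j^2\tag{A9}$$

throughout both classes $j$ and $k$, for a sufficiently large constant $C_2$.

Put $N=\lceil\Lambda_{jk}\rceil+1$, so that $3\le2N-1\le5\Lambda_{jk}$. If $n<2N-1$, then $\rho_k\ge5^{-1/2}$ by (A1), and $T_{jk}=0$ satisfies (A9) for $C_2\ge3L$.

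Otherwise form $2N-1$ disjoint blocks of equal size at least $n/(10\Lambda_{jk})$. Both classes lie in $\mathcal P(s_j\wedge s_k,\beta_j\wedge\beta_k)$ once $L$ is replaced by $2dL$. Theorem 5.1(a), (A1) and $\Gamma=1$ provide an estimator on each block with root mean squared error at most $C_1\rho_k$. Let $T_{jk}$ be the median of these estimators. If its error exceeds $x\rho_k$, so do the errors of at least $N$ blocks. By independence and Markov's inequality,

$$P(|T_{jk}-\theta|>x\rho_k)\le(2C_1/x)^{2N}.$$

For $C_2\ge2eC_1$, the left side of (A9) is therefore at most

$$\rho_k^2\int_{C_2}^\infty2x(2C_1/x)^{2N}\,dx\le C_2^2\rho_k^2e^{-2N}\le C_2^2\rho_j^2.$$

We combine the pairwise estimators by a max–min rule, in the spirit of Juditsky and Nemirovski (2020):

$$T^*=\max_j\min_k\{T_{jk}+C_2(\rho_k-\rho_j)\}.$$

Suppose the law belongs to class $i$. Choosing $j=i$ bounds $T^*$ below, and choosing $k=i$ bounds it above. Together these bounds give

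$$|T^*-\theta|\le C_2\rho_i+\sum_k(|T_{ik}-\theta|-C_2\rho_k)_+.$$

For $k\ge i$, the summand has $L_2$ norm at most $C_2\rho_i$ by (A9). For $k<i$, (A9) gives $\{E(T_{ik}-\theta)^2\}^{1/2}\le2C_2\rho_i$. Thus $R_n(T^*;s_i,\beta_i)\le(2m+1)C_2\rho_i$ for every $i$. ■

**Proof of Corollary 5.2:** If $1<\lambda<1+d/\beta_2$, the formula for $\kappa$ gives

$$\kappa(s_1,\beta_2)>\max\{\kappa(s_1,\beta_1),\kappa(s_2,\beta_2)\}.$$

The first assertion follows from Theorem 5.4 with equal targets and Corollary 5.1.

For all other $\lambda$ we have $\kappa(s_1,\beta_2)=\kappa(s_1,\beta_1)$. Take the targets $r_n(s_k,\beta_k)$, relabelled in increasing order. They lie in $[n^{-1/2},1]$, so $\Lambda_{12}\le1+\log n$. By (A1) and Corollary 5.1, $\Gamma$ is at most a constant times a power of $\log n$. ■
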